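# Coning and the Noise Threshold of an Attitude Observer with Prescribed Performance

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how much attitude noise of unrestricted bandwidth is tolerated by Hashim's unit-quaternion angular velocity observer with prescribed performance. The observer runs in continuous time, its funnel has a constant angular radius $\theta<\pi$, and the body has bounded angular velocity and torque. For every inertia matrix, noise of amplitude $\varepsilon<\theta$ leaves the angular velocity error uniformly bounded on an initial time interval, whereas noise of amplitude $\varepsilon>\theta$ can make it arbitrarily large in arbitrarily short time. The cause is coning, and rotation about a single principal axis has no such threshold. For scalar inertia and $\theta<2\arctan(1/2)\approx53.1^\circ$, the worst steady-state error is finite exactly when $\varepsilon<\theta$, and it has order $(\theta-\varepsilon)^{-1/2}\ln\frac1{\theta-\varepsilon}$ as $\varepsilon\uparrow\theta$. The bound on $\theta$ cannot be increased. Finally, consider interpolated independent noise samples of period $h$, whose common law has all rotations up to some angle above $\theta$ in its support. As $h\to0$, the peak error exceeds $h^{-\beta}$ with probability tending to one, for every $\beta<1/3$ ($\beta<1/2$ for scalar inertia).

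## I. Introduction

Vehicles without a working gyroscope must infer their angular velocity from attitude measurements, which are noisy when the sensors are inexpensive. Observers for this task go back to Salcudean [2], and later designs evolve on $\mathbb{SO}(3)$ [3] or in its ambient space [4]. The observer in [4] is proved to tolerate sufficiently small noise on each compact set of states.

Prescribed performance [5] and funnel control [6] confine an error by means of a gain that becomes infinite at a chosen boundary. The idea has been used to estimate derivatives [7], [8] and has been carried to manifolds [9]. Hashim [1] applied it to attitude and angular velocity observation, with one barrier gain driving both estimates. The analysis in [1] assumes exact measurements, and noise is examined by simulation. The differentiator bounds in [8] require a bound on the second derivative of the measured signal, so they deteriorate with the frequency of the noise.

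A funnel can only be imposed on the *measured* error, and it therefore obliges the attitude estimate to follow sufficiently large noise. This raises a question about the observer of [1]: **for which noise amplitudes does the angular velocity error stay bounded, independently of the noise bandwidth?** About a single principal axis, every amplitude is harmless (Remark 1). In three dimensions, the funnel can drag the estimate around small loops, and each loop leaves a residue in the velocity estimate.

The main contributions, all for a constant funnel radius $\theta$ and a bounded motion, are:

1. For every inertia, the threshold for short-time boundedness is $\varepsilon=\theta$. For each fixed ratio $\varepsilon/\theta<1$ and bounded initial errors, the bound holds for all time once the funnel is narrow enough.
2. For scalar inertia, $\theta$ is also the steady-state threshold if $\tan(\theta/2)<1/2$, and the order of divergence at the threshold is found. If $\tan(\theta/2)>1/2$, the steady-state threshold is strictly smaller.
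3. Above the funnel radius, independent noise samples suffice to make the peak error grow at least as a power of the sampling rate.

Several ingredients are classical. Coning is known from inertial navigation [10]. A point dragged by a moving set is a sweeping process [11], which has bounded variation when the moving convex sets share an interior ball [12]. Theorem 1 builds on that idea. Theorem 3 uses contraction on average [13] and Gordin's martingale decomposition [14]. To the author's knowledge, the threshold and the rates above are new.

Section II formulates the problem, and Section III derives the error dynamics. Section IV contains the theorems. Section V evaluates them for the parameters of [1], and Section VI concludes.

## II. Problem Formulation

### A. Preliminaries

The symbol $|\cdot|$ denotes the Euclidean or the induced norm. A unit-quaternion is written $Q=(q_0,q)\in\mathbb S^3$, with product $\odot$, and vectors are identified with pure quaternions. The associated rotation $R_Q$ satisfies $|R_Q-I|=2|q|$.

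The angle $\angle Q=2\arccos q_0$ is twice the distance in $\mathbb S^3$ from $Q$ to the identity, so it is subadditive under products. For $\varepsilon<\pi$, the cap $\mathcal C_\varepsilon=\{Q:\angle Q\le\varepsilon\}$ is geodesically convex.

### B. Measurements and Dynamics

The body and the attitude measurement obey
$$\dot Q=\tfrac12Q\odot\Omega,\qquad J\dot\Omega=J\Omega\times\Omega+\tau,\qquad Q_y=Q\odot N, \tag{1}$$
where $J=J^\top>0$ and $N=(n_0,n)$ is the noise.

**Assumption 1.** The motion satisfies $|\Omega|\le M$ and $|\tau|\le M$, and $N$ is locally Lipschitz in time.

This assumption is in force throughout. A noise has *amplitude* $\varepsilon\in[0,\pi)$ if it takes values in $\mathcal C_\varepsilon$. Its Lipschitz constants are unrestricted.

Let $\tilde Q=(\tilde q_0,\tilde q)=\hat Q^{-1}\odot Q_y$ and $\hat J=R_{\tilde Q}JR_{\tilde Q}^\top$. The observer of [1] is
$$\begin{aligned}\dot{\hat Q}&=\tfrac12\hat Q\odot(\hat\Omega+kg\tilde q),\\ \hat J\dot{\hat\Omega}&=\hat J\hat\Omega\times\hat\Omega+R_{\tilde Q}\tau+\hat J(\hat\Omega\times kg\tilde q)+\gamma g\tilde q,\end{aligned}\tag{2}$$
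with $k,\gamma>0$ and
$$g=g(\tilde q_0)=1+E\Delta,\quad E=\tfrac12\ln\frac{\rho+e}{\rho-e},\quad \Delta=\frac{\rho}{\rho^2-e^2},\quad e=1-\tilde q_0. \tag{3}$$
In [1] the corrections carry a minus sign, which makes $\tilde q_0=-1$ the attracting representative, and the algorithm uses $e=1-|\tilde q_0|$. Replacing $\hat Q$ by $-\hat Q$ gives (2).

The funnel is taken at its steady-state width $\rho\in(0,1)$, which is $\overline\delta_o\xi_o^\infty$ in [1]. Define
$$c=1-\rho=\cos\tfrac\theta2,\qquad s=\sin\tfrac\theta2,\qquad c_\varepsilon=\cos\tfrac\varepsilon2 .$$
The funnel is then $\angle\tilde Q<\theta$, and all solutions start inside it.

Scaling $J,\tau,\gamma$ by a common factor changes nothing, so let the extreme eigenvalues of $J$ be $1$ and $\kappa\ge1$. Scalar inertia means $\kappa=1$. Put $a=\gamma/k$. The true estimation errors are
$$X=(x_0,x)=Q^{-1}\odot\hat Q,\qquad z=R_X\hat\Omega-\Omega .$$
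Up to sign, $z$ is the angular velocity error of [1]. Set $|z|=\infty$ after a finite escape time. The worst steady-state error is
$$\mathcal W(\varepsilon)=\sup\ \limsup_{t\to\infty}|z(t)|,$$
where the supremum is over all motions, initial states and noises of amplitude $\varepsilon$. Constants $C$ may change from line to line, and never depend on the noise signal or on a sampling period.

## III. Guaranteed Performance under Noise

Let $P=(p_0,p)=N\odot X^{-1}=X\odot\tilde Q\odot X^{-1}$, so that $p_0=\tilde q_0$ and $p=R_X\tilde q$. Define the correction $\mu=kgp$ and the gap to the funnel boundary $d=p_0-c$. Note that $|p|<s$.

With $J_N=R_NJR_N^\top$ and $w=R_X\hat\Omega$, equations (1) and (2) give
$$\dot w=-\Omega\times w+J_N^{-1}(J_Nw\times w+R_N\tau+a\mu).$$
The error dynamics are therefore
$$\dot X=\tfrac12(z+\mu)\odot X,\qquad J\dot z=S(\Omega)z+Jz\times z+aJJ_N^{-1}\mu+f. \tag{4}$$
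Here $S(\Omega)=[J\Omega]_\times-J[\Omega]_\times-[\Omega]_\times J$ is skew symmetric, as in [1], and
$$f=JJ_N^{-1}(J_Nw\times w+R_N\tau)-(Jw\times w+\tau).$$
Since $J$ is within $(\kappa-1)/2$ of a scalar matrix,
$$|JJ_N^{-1}-I|\le2(\kappa-1)|n|,\qquad |f|\le C|n|\big(1+(\kappa-1)|z|^2\big), \tag{5}$$
with $C$ depending only on $J$ and $M$. In particular,
$$\dot z=aJ_N^{-1}\mu+O\big(1+|z|+(\kappa-1)|z|^2\big). \tag{6}$$
From $N=P\odot X$ and $p_0=N\cdot X$, one finds
$$n_0=p_0x_0-p\cdot x,\qquad \dot p_0=\dot N\cdot X+\tfrac12p\cdot z+\tfrac12kg|p|^2. \tag{7}$$
Since $g\to\infty$ as $d\to0$, the second identity shows that the funnel is maintained for as long as $z$ stays bounded.

**Lemma 1.**

1. *For every $b>0$,*
$$gd\le bg+\Lambda(b),\qquad \Lambda(b)=1+\tfrac12\max\{0,\ln(2\rho/b)\}. \tag{8}$$
2. *The map $P\mapsto\mu$ is a diffeomorphism from the funnel onto $\mathbb R^3$. If (4) is solved with a locally Lipschitz input $\mu$ and with $N=P(\mu)\odot X$, the result is a solution of the observer under the noise $N$. Moreover, $\angle N<\theta+\angle X$.*

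*Proof.* Inequality (8) is immediate if $d\le b$. Otherwise, (3) gives $gd=d+E\rho/(\rho+e)\le1+E\le\Lambda(b)$. For 2), $g\ge1$ is a smooth radial function of $p$ that increases to infinity as $|p|\uparrow s$. The remaining claims follow from $N=P\odot X$. ∎

**Remark 1.** Suppose that all rotations are about one principal axis, with moment $J_1$, and let $\phi$ be the signed angle of $X$. Then $\dot\phi=z+\mu$ and $J_1\dot z=a\mu$, so $\frac{d}{dt}(J_1z-a\phi)=-az$. The barrier has cancelled. As $|\phi|<\theta+\varepsilon$, one obtains $\limsup|z|\le2a(\theta+\varepsilon)/J_1$ for every amplitude. If instead the barrier is removed ($g\equiv1$), then (6) bounds $z$ on a short interval for every noise. The threshold below thus needs both the barrier and noncommuting rotations.

## IV. Noise Threshold of the Observer

### A. Noise below the Funnel Radius

**Theorem 1.** *Consider (1) and (2) with a noise of amplitude $\varepsilon<\theta$.*

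1. *For every $J$ there are $T,C>0$ such that $|z(0)|\le M$ implies $|z|\le C$ on $[0,T]$.*
2. *If $\kappa=1$ and $\tan(\theta/2)<1/2$, there are $\lambda_1,C>0$, independent of $\varepsilon$, such that every solution satisfies*
$$|z(t)|\le \exp(-\lambda_1t)|z(0)|+\frac{C}{\sqrt{\theta-\varepsilon}}\ln\frac{2\theta}{\theta-\varepsilon},\qquad t\ge0. \tag{9}$$
3. *For every $J$ and $r\in(0,1)$ there are $\theta_0,C>0$ such that $\theta\le\theta_0$, $\varepsilon\le r\theta$ and $|z(0)|\le M$ imply $|z(t)|\le C$ for all $t\ge0$.*

*Proof.* For 1), let $b=(c_\varepsilon-c)/2$. By (7), $-p\cdot x\ge n_0-p_0\ge2b-d$. Hence (4) and (8) give
$$\dot x_0\ge-\tfrac12|z|+\tfrac k2\big(bg-\Lambda(b)\big).$$
As $|x_0|\le1$, it follows that $\int_0^tg\le C(1+t+\int_0^t|z|)$. Then (6) yields $|z(t)|\le C+C\int_0^t(1+|z|^2)$, and comparison with the corresponding scalar equation proves 1).

For 2) and 3), assume $s/c<1/2$. Up to (14), $C$ depends only on $J,k,\gamma,M$. Introduce the modified Rodrigues parameters $\sigma=x/(1+x_0)$ and put $u=|\sigma|$. Since $\angle X<2\theta$, one has $u<s/c$. From (4),
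$$4\dot\sigma=B(z+\mu),\qquad B=(1-u^2)I-2[\sigma]_\times+2\sigma\sigma^\top. \tag{10}$$
The matrix $B/(1+u^2)$ is a rotation fixing $\sigma$, and $|I-B|=u\sqrt{4+u^2}\le2u(1+u^2)$.

Define
$$\eta=\frac{c_\varepsilon-c}{2c},\qquad\psi=\sqrt{u^2+\eta},\qquad K_0=\frac{2s}{c}\Big(1+\frac{(\kappa-1)s}{\sqrt\eta}\Big).$$
Substituting $x=2\sigma/(1+u^2)$ and $x_0=(1-u^2)/(1+u^2)$ into (7) gives
$$2\sigma\cdot p=(p_0-n_0)-(p_0+n_0)u^2\le d-2c\psi^2. \tag{11}$$
Consequently,
$$4\dot\psi\le(1+u^2)\Big[\frac{|\sigma\cdot z|}{\psi}+kg\Big(\frac d{2\psi}-c\psi\Big)\Big]. \tag{12}$$

Let $y=4aJ^{-1}\sigma$ and $\zeta=z-y$. Suppose that $K_0<K<\kappa^{-1/2}$, and consider the Lyapunov function candidate
$$L=\sqrt{\zeta^\top J\zeta}+4aK\psi .$$
Where $\zeta\ne0$, write $v=\zeta/|\zeta|$. The first term of $L$ has derivative $\vartheta\,v\cdot J\dot\zeta$ with $\vartheta\in[\kappa^{-1/2},1]$, where
$$J\dot\zeta=-aBz+S(\Omega)z+Jz\times z+f+a(JJ_N^{-1}-B)\mu .$$
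Use $|y|\le4au$, the bounds (5), the skew symmetry of $S$, and $|v\times J\zeta|\le(\kappa-1)|\zeta|/2$. They give
$$\begin{aligned}-a\,v\cdot Bz&\le-a(v^\top Bv)|\zeta|+Cs,\\ v\cdot\big(S(\Omega)z+Jz\times z+f\big)&\le2a(\kappa-1)u|\zeta|+Cs\big(1+(\kappa-1)|\zeta|^2\big),\\ a|(JJ_N^{-1}-B)\mu|&\le a(1+u^2)kg\,cK_0\psi .\end{aligned}$$
Next, put $v_1=|\sigma\cdot v|/\psi\in[0,1]$. Since $u<1/2$,
$$v^\top Bv\ge\tfrac34,\qquad v^\top Bv-(1+u^2)v_1\ge(1-v_1)(1-u^2-2u^2v_1)\ge0. \tag{13}$$
The first term in (12) is therefore at most $(v^\top Bv)|\zeta|+Cs$.

With $b=2(1-K_0/K)c\eta$, the terms containing $g$ add up to
$$a(1+u^2)\frac{kK}{2\psi}\,g\Big[d-2\Big(1-\frac{K_0}{K}\Big)c\psi^2\Big]\le\frac{akK\Lambda(b)}{\sqrt\eta},$$
by (8). Altogether,
$$\dot L\le-a\lambda_0|\zeta|+Cs\big(1+(\kappa-1)|\zeta|^2\big)+\frac{akK\Lambda(b)}{\sqrt\eta}, \tag{14}$$
where $\lambda_0=\frac34(\kappa^{-1/2}-K)-2(\kappa-1)s/c$. On the set where $\zeta=0$, the first term of $L$ has zero derivative almost everywhere, so (14) holds almost everywhere.

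In case 2), $K_0=2s/c<1$. Take $K=(1+K_0)/2$. The quadratic term in (14) vanishes, and $L$, $|\zeta|$ and $|z|$ differ by bounded amounts. For fixed $\theta$, the number $\eta$ lies between two positive multiples of $\theta-\varepsilon$. Integrating (14) gives (9).

In case 3), enlarge $\varepsilon$ to $r\theta$ and take $K=2K_0$. As $\theta\to0$, the ratios $\eta/s^2$ and $\eta/\rho$ have positive limits. Hence $K=O(\theta)$, $\lambda_0\to\frac34\kappa^{-1/2}$, and the last term of (14) stays bounded. For small $\theta$,
$$\dot L\le-\lambda_1L+C+C\theta L^2,$$
with constants independent of $\theta$. Fix $L_*$ larger than $2C/\lambda_1$ and than all admissible values of $L(0)$. If $C\theta_0L_*<\lambda_1/2$, then $L$ cannot cross $L_*$. ∎

### B. Coning Noise

Fix a unit vector $v$ with
$$v^\top J^{-1}v=\iota:=\tfrac13\operatorname{tr}J^{-1}.$$
Such a vector exists because $\iota$ lies between the extreme eigenvalues of $J^{-1}$. Let $Z_\varphi$ be the quaternion of the rotation by $\varphi$ about $v$, and let $X_0$ have angle $\alpha\in(0,\pi)$ and an axis orthogonal to $v$. The *coning path*
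$$X_*(\varphi)=Z_\varphi\odot X_0\odot Z_\varphi^{-1}$$
satisfies $X_*'=\frac12\omega_*\odot X_*$, where
$$\omega_*=v-R_{X_*}v=R_{Z_\varphi}\omega_*(0),\qquad v\cdot\omega_*=1-\cos\alpha .$$
Place the noise on the funnel boundary directly ahead of this path:
$$N_*=\big(c,\ s\,\omega_*/|\omega_*|\big)\odot X_*=Z_\varphi\odot N_*(0)\odot Z_\varphi^{-1}.$$
With $R_0=R_{N_*(0)}$, one has
$$v\cdot J_{N_*}^{-1}\omega_*=v^\top R_0\big(R_{Z_\varphi}^\top J^{-1}R_{Z_\varphi}\big)R_0^\top\omega_*(0).$$
The mean of the matrix in parentheses is symmetric and commutes with all rotations about $v$. It has trace $3\iota$ and eigenvalue $\iota$ along $v$, so it equals $\iota I$. For every inertia, therefore,
$$\int_0^{2\pi}v\cdot J_{N_*}^{-1}\omega_*\,d\varphi=\Gamma:=2\pi\iota(1-\cos\alpha)>0. \tag{15}$$

**Theorem 2.** *Consider (1) and (2).*

1. *Let $\varepsilon>\theta$. For every $J$, every motion and every $T>0$, noises of amplitude $\varepsilon$ make $\sup_{[0,T]}|z|$ arbitrarily large, even if the initial estimates are exact.*
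2. *Let $\kappa=1$ and $0<\alpha<\varepsilon\le\theta$. For a body at rest, there are a periodic noise of amplitude $\varepsilon$ and a periodic solution with*
$$|z(t)|\ge k\,g(p_0)\sqrt{1-p_0^2}\,\tan\frac\alpha2,\qquad p_0=\frac{c_\varepsilon}{\cos(\alpha/2)}. \tag{16}$$
3. *Let $\kappa=1$ and $\tan(\theta/2)>1/2$. Then $\mathcal W(\varepsilon)=\infty$ for some $\varepsilon<\theta$.*

*Proof.* 1) Take $\alpha<\varepsilon-\theta$. Modify $X_*$ on $[-1,0]$ so that its cone angle rises smoothly from $0$ to $\alpha$. Let $\varphi=\nu t-1$ and apply Lemma 1 with $\mu=\nu\omega_*(\varphi)-z$. Then $X=X_*(\varphi)$ and $\angle N<\varepsilon$. By (6),
$$\frac{dz}{d\varphi}=aJ_N^{-1}\omega_*+O\Big(\frac{1+|z|^2}{\nu}\Big).$$
Fix an integer $m$ and let $\nu\to\infty$. Then $z$ stays bounded for $\varphi\le2\pi m$, so $N\to N_*$ uniformly on $[0,2\pi m]$. By (15), the increase of $v\cdot z$ over these $m$ turns tends to $am\Gamma$, while the elapsed time tends to zero. Since $m$ is arbitrary, 1) follows.

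2) For $\kappa=1$ and a body at rest, (4) reduces to
$$\dot X=\tfrac12(z+\mu)\odot X,\qquad\dot z=a\mu. \tag{17}$$
Identify $v^\perp$ with $\mathbb C$, so that $v\times$ is multiplication by $i$. For every $\nu>0$, a solution of (17) is
$$X=X_*(\nu t),\qquad \mu=\frac{2i\nu x_0x}{1-ia/\nu},\qquad z=\nu(1-\cos\alpha)v+\frac{a\mu}{i\nu}.$$
The constant $|\mu|=\nu\sin\alpha/\sqrt{1+a^2/\nu^2}$ takes every positive value as $\nu$ varies. Choose $\nu$ so that $P(\mu)$ has the scalar part $p_0\in(c,1)$ given in (16). Since $\mu\cdot x<0$, (7) gives $n_0\ge p_0x_0=c_\varepsilon$. Finally, $v\cdot z=\nu(1-\cos\alpha)\ge|\mu|\tan(\alpha/2)$.

3) Use (17) again. Choose $\chi$ with $c/s<\chi<2$, a small $u_0>0$, and any unit vector $v$. Define a curve $\sigma(l)$, parametrized by arc length, which starts at $2u_0v$ and satisfies $du/dl=-\chi u$. Its direction $\sigma/u$ follows a meridian from $v$ to the equator $v^\perp$, circles the equator positively until $u=u_0$, and returns to $v$ along a meridian. Each meridian part has length $O(u_0)$ and changes $u$ by $O(u_0^2)$. The total length is $O(1)$.

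By (10), the angular velocity along the curve is
$$\omega=4B^{-1}\sigma'=4\sigma'+8\sigma\times\sigma'+O(u_0^2).$$
On the equatorial part, $v\cdot(\sigma\times\sigma')=u\sqrt{1-\chi^2u^2}$. Hence, for small $u_0$,
$$\Gamma_1:=\int v\cdot\omega\,dl=\Big(\frac8\chi-4\Big)u_0+O(u_0^2)>0 .$$

Also $\sigma\cdot\omega/|\omega|=\sigma\cdot\sigma'=-\chi u^2$. By the identity in (11), the point $(c,s\omega/|\omega|)\odot X$ has scalar part
$$c+\frac{2u^2(s\chi-c)}{1+u^2}>c .$$
Fix a small $u_0$, and then $\varepsilon<\theta$ such that this point and $X$ lie in the interior of $\mathcal C_\varepsilon$ along the whole curve. If $\mu$ is any nonnegative multiple of $\omega$, then $P(\mu)\odot X$ lies on the geodesic between these two points, and hence in $\mathcal C_\varepsilon$. This remains true under small changes of $X$ and of the direction of $\mu$.

Let $X_+(v)$ and $X_-(v)$ be the initial and final points of the curve. Suppose that $|z|$ is large and that $X$ is close to $X_-(v)$, where $v=z/|z|$. Perform the following cycle.

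* Set $\mu=0$, so that $N=X$, for the time $(\angle X_+-\angle X_-)/|z|$. This carries $X$ equally close to $X_+(v)$.
* Join the point reached to $X_-(v)$ by a piecewise $C^1$-small perturbation of the curve. Parametrize each smooth piece with a speed that vanishes at its ends, and use the angular velocity of this path as $\mu$. If the path is run fast enough, the drift $z$ in (17) displaces $X$ arbitrarily little.

The noise has amplitude $\varepsilon$ throughout. The cycle changes $z$ by a bounded vector whose $v$-component exceeds $a\Gamma_1/2$. The direction of $z$ thus changes by $O(1/|z|)$, and the cycle can be repeated indefinitely. After $m$ cycles, $|z|$ is of order $m$, so the durations of the cycles have an infinite sum. The resulting noise is locally Lipschitz on $[0,\infty)$, and $|z|\to\infty$. ∎

**Corollary 1.** *Let $\kappa=1$ and $\tan(\theta/2)<1/2$. Then $\mathcal W(\varepsilon)<\infty$ if and only if $\varepsilon<\theta$. As $\varepsilon\uparrow\theta$, $\mathcal W(\varepsilon)$ lies between two positive multiples of $(\theta-\varepsilon)^{-1/2}\ln\frac1{\theta-\varepsilon}$.*

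*Proof.* The upper bound is (9). For the lower bound, take $\alpha=\sqrt{\theta-\varepsilon}$ in (16). Then $d=p_0-c$ is of order $\theta-\varepsilon$, and (3) gives $g\ge E/(2d)$ with $E\ge\frac12\ln(\rho/d)$. Since $\mathcal W$ is nondecreasing, it is infinite for $\varepsilon\ge\theta$. ∎

### C. Independent Noise Samples

The noises in Theorem 2 are chosen adversarially. The next result covers random noise, including isotropic laws.

**Assumption 2.** The samples $N_0,N_1,\dots$ are independent, with a common law on $\{n_0>0\}$ whose support contains $\mathcal C_\varepsilon$ for some $\varepsilon>\theta$. The noise satisfies $N(jh)=N_j$ and follows the shortest geodesic at constant speed between samples.

**Theorem 3.** *Let Assumption 2 hold, with $\hat Q(0)=Q_y(0)$ and $|z(0)|\le M$. Let $0<\beta<1/3$, or $0<\beta<1/2$ if $\kappa=1$. Then, for every $T>0$,*
$$\lim_{h\to0}\mathbb P\Big(\sup_{[0,T]}|z|\ge h^{-\beta}\Big)=1 .$$

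*Proof.* The estimate $X$ is compared with a point dragged by a rigid funnel boundary, whose accumulated coning behaves like a random walk.

*Step 1: the dragged point.* Define $U(t)\in\mathbb S^3$ by $U(0)=N_0$ and
$$\dot U=\lambda\big(N-(U\cdot N)U\big),\quad\lambda\ge0,\quad U\cdot N\ge c,\quad\lambda(U\cdot N-c)=0. \tag{18}$$
On each sampling interval, a solution is obtained as follows. The point rests until $U\cdot N$ would fall below $c$, and then uses $\lambda=-U\cdot\dot N/s^2$. This choice keeps $U\cdot N=c$. It also gives $\dot\lambda=c(|\dot N|^2/s^2-\lambda^2)$, so $\lambda$ stays nonnegative. Moreover $|\dot U|\le|\dot N|$, and the curve traced by $U$ does not depend on $h$. The pair $(X_*,N_*)$ of Section IV-B also satisfies (18), with a constant positive multiplier.

*Step 2: two comparison estimates.* For $i=1,2$, consider paths on $\mathbb S^3$ with
$$\dot U^i=\lambda^i\big(N^i-(U^i\cdot N^i)U^i\big)+F^i,$$
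where $\lambda^i\ge0$, $F^i\perp U^i$ and $d^i=U^i\cdot N^i-c\ge0$. Put $D=|U^1-U^2|$, so that $D^2=2-2U^1\cdot U^2$. Using $N^1\cdot U^2\ge c-|N^1-N^2|$ and the symmetric inequality, one finds
$$\frac{d}{dt}D^2\le\sum_{i=1}^2\Big[-c\lambda^iD^2+2\lambda^i\big(d^i+|N^1-N^2|\big)+2|F^i|D\Big]. \tag{19}$$
In particular, the solution of (18) is unique and depends continuously on its data.

With $v$ as in (15), define on any time interval
$$A[U,N]=\int v\cdot J_N^{-1}\big(2\dot U\odot U^{-1}\big)\,dt .$$
This has the form $\int G(U,N)\cdot dU$ with $G$ smooth. Write a difference of two such integrals as $\int(G^1-G^2)\cdot dU^1+\int G^2\cdot d(U^1-U^2)$, and integrate the second term by parts. This gives
$$|A[U^1,N^1]-A[U^2,N^2]|\le C\sup\big(D+|N^1-N^2|\big), \tag{20}$$
where $C$ depends only on $J$ and on a bound for the lengths of the four paths.

*Step 3: contraction.* Call the $j$th interval *long* if $N_j$ and $N_{j+1}$ are at distance at least $(\theta+\varepsilon)/2$ in $\mathbb S^3$. This has positive probability, because $\mathcal C_\varepsilon$ has diameter $\varepsilon$. Since $U$ stays within distance $\theta/2$ of $N$ and $|\dot U|\le\lambda$, a long interval has $\int\lambda\,dt\ge(\varepsilon-\theta)/2$.

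Set $r_j=\exp(-c(\varepsilon-\theta)/4)$ on long intervals and $r_j=1$ otherwise. By (19), two solutions of (18) with the same noise contract by the factor $r_j$ over the $j$th interval. Alternate intervals are independent, so for some $\bar r<1$,
$$\mathbb E[r_{j+1}\cdots r_{j+m}]\le C\bar r^{\,m}. \tag{21}$$

Let $A_j$ be the value of $A[U,N]$ on the $j$th interval, and put $\Sigma_m=\sum_{j<m}A_j$. The states $Y_j=(U(jh),N_j)$ form a Markov chain. Couple two initial states by using the same subsequent samples. Then (20) and (21) show that $\phi_j(Y)=\mathbb E[A_j\mid Y_0=Y]$ has oscillation at most $C\bar r^{\,j}$.

Each $\phi_{j+1}$ is an average of values of $\phi_j$. Hence there is a constant $\bar A$ with $|\phi_j-\bar A|\le C\bar r^{\,j}$, and $\Phi=\sum_{j\ge0}(\phi_j-\bar A)$ is bounded. The process
$$H_m=\Sigma_m+\Phi(Y_m)-\Phi(Y_0)$$
has bounded increments, each with conditional mean $\bar A$.

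*Step 4: the sum cannot stay small.* Take $\alpha<\varepsilon-\theta$, so that $N_*$ lies in $\mathcal C_\varepsilon$. Fix $\delta\in(0,1)$, an integer $m_1$, and a sufficiently fine polygon inscribed in $N_*$. With a positive probability that does not depend on the current state, the next samples fall close to the successive vertices for $m_1$ turns. If they are close enough, then after the first interval the noise stays within $\delta$ of $N_*$, and its length per turn is bounded independently of $\delta$.

On this event, compare $U$ with $X_*$. Inequality (19) gives $D^2\le4\exp(-c_1\varphi)+2\delta/c$ for a constant $c_1>0$. Apply (20) to each turn and use (15). The increase of $\Sigma$ is then at least
$$m_1\big(\Gamma-C\sqrt\delta\big)-C .$$
Choose $\delta$ small and then $m_1$ large, so that this exceeds $2\sup|\Phi|+1$. It follows that there are an integer $\ell$ and $\pi_0>0$ such that the increments of $(H_{i\ell})_{i\ge0}$ have conditional second moment at least $\pi_0$.

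For $V\ge1$, let $i_*$ be the first $i$ with $|H_{i\ell}|>V$, truncated at an arbitrary integer. Optional stopping for $H_{i\ell}$ and for its square gives
$$\ell|\bar A|\,\mathbb E i_*\le V+C,\qquad \pi_0\,\mathbb E i_*\le(V+C)^2+2V\ell|\bar A|\,\mathbb E i_* .$$
Thus $\mathbb E i_*\le CV^2$. Since $H-\Sigma$ is bounded, Markov's inequality yields
$$\mathbb P\Big(\max_{j\le m}|\Sigma_j|\le V\Big)\le\frac{CV^2}{m}. \tag{22}$$

*Step 5: return to the observer.* Put $V=h^{-\beta}$ and $m=\lceil h^{-2\beta-\beta_1}\rceil$. Choose $\beta_1>0$ so that $\beta+\beta_1<1/2$ and, if $\kappa>1$, also $3\beta+\beta_1<1$. Then $mh\to0$. Let $\mathcal B$ be the event that $|z|\le V$ on $[0,mh]$. It suffices to prove $\mathbb P(\mathcal B)\to0$.

By (4), $X$ is a path of the type in Step 2, with multiplier $kg/2$ and $F=\frac12z\odot X$. On $\mathcal B$, integrating the second identity in (7) bounds $\int g|p|^2dt$ by a constant on each sampling interval. Since $g\le C(1+g|p|^2)$, both $\int g\,dt$ and the length of $X$ are bounded on each interval. Inequality (8) with $b=h$ then gives, for small $h$,
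$$\int gd\,dt\le C\delta_h^2,\qquad\delta_h=\sqrt{h\ln(1/h)} .$$

For $D=|X-U|$, inequality (19) implies $\frac{d}{dt}D^2\le-c\lambda D^2+kgd+VD$. By comparison, on the $j$th interval,
$$D(t)\le D(jh)\exp\Big(-\frac c2\int_{jh}^t\lambda\Big)+\Big(k\int_{jh}^tgd\Big)^{1/2}+\frac{hV}2 .$$
As $hV\le\delta_h$, this gives $D((j+1)h)\le r_jD(jh)+C\delta_h$, with $D(0)=0$. The suprema of $D$ over the first $m$ intervals therefore sum to at most $C\delta_h\Xi$, where
$$\Xi=\sum_{j<m}\Big(1+\sum_{i<j}r_{i+1}\cdots r_{j-1}\Big),\qquad\mathbb E\,\Xi\le Cm$$
by (21).

Finally, substitute $\mu=2\dot X\odot X^{-1}-z$ into (6) and apply (20) on each interval. On $\mathcal B$, for all $j\le m$,
$$\big|v\cdot(z(jh)-z(0))-a\Sigma_j\big|\le C\delta_h\Xi+Cmh\big(V+(\kappa-1)V^2\big).$$
By the choice of $\beta_1$, the right side has expectation $o(V)$. Outside an event of vanishing probability, $\mathcal B$ thus implies $\max_{j\le m}|\Sigma_j|\le3V/a$. By (22), this has probability $O(V^2/m)=O(h^{\beta_1})$. ∎

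## V. Numerical Results

The values in this section are evaluations of (16), not simulations. The parameters of [1] are $k=10$ and $\rho=1.7\times0.05=0.085$. They give $\theta\approx47.59^\circ$ and $\tan(\theta/2)\approx0.441$, so Corollary 1 applies to this funnel when the inertia is scalar. The table lists the persistent errors of Theorem 2 for such a body at rest.

| Amplitude $\varepsilon$ | Cone angle $\alpha$ | Error, at least (rad/s) | Frequency $\nu$, at least (rad/s) |
|---|---|---|---|
| $40^\circ$ | $15^\circ$ | $6.0$ | $1.7\times10^2$ |
| $45^\circ$ | $10^\circ$ | $18$ | $1.2\times10^3$ |
| $47^\circ$ | $5^\circ$ | $60$ | $1.5\times10^4$ |
| $47.5^\circ$ | $2^\circ$ | $230$ | $3.7\times10^5$ |

The noise simulated in [1] is typically far below $47.59^\circ$, which is consistent with the good behavior reported there. The effect does not require large noise, however. With $\varepsilon=0.9\theta$ and $\alpha=0.3\theta$, the right side of (16) tends to approximately $0.96k$ as $\theta\to0$. A funnel fitted closely to an accurate sensor therefore still admits an error of order $k$ under sufficiently fast noise.

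## VI. Conclusion

For the continuous-time observer of [1] with a constant funnel, the funnel radius is the noise amplitude beyond which the angular velocity error has no bandwidth-independent bound, even over a short time. For scalar inertia it is also the exact steady-state threshold when $\theta<2\arctan(1/2)$, and it exceeds that threshold when $\theta>2\arctan(1/2)$. Under independent samples whose support contains a cap wider than the funnel, the peak error diverges in probability as the sampling rate grows.

For nonscalar inertia, the all-time bound has been proved only for narrow funnels and bounded initial errors. The exponents in Theorem 3 are lower bounds. The shrinking phase of the funnel, the funnel reset in the discrete algorithm of [1], and the closed loop have not been analyzed.
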